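# RecMax on an Average Budget: Logarithmic Approximation and Matching Hardness under Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RECMAX asks for $k$ seed users whose ratings of a new product cause a Recommender System (RS) to recommend it to as many of its $n$ users as possible. The problem is known to be inapproximable, and it has been attacked with heuristics. We show that it admits provable guarantees when the budget has to hold only in expectation.

Suppose the best campaign reaches $\alpha n$ users, and each predicted rating is a monotone function of the seed set with submodularity ratio $\gamma$. If the rating thresholds are lowered by $\epsilon$, a simple algorithm comes within a factor $O(\gamma^{-1}\log(2/\epsilon)\log(4/\alpha))$ of the optimum, less the $k$ seeds themselves. We prove that this product is optimal up to an absolute constant, unless P=NP.

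The algorithm also handles User-based filtering with positive similarities and seeds who give the top rating. For probabilistic matrix factorization with fixed user vectors, seed ratings drawn from the model, and a product not yet recommended to anyone, it works in any rank and with exact thresholds. At a fixed signal-to-noise ratio, its factor there is $O(\log(4/\alpha)\log\log(4/\alpha))$, and the first logarithm is necessary. If the seeds' ratings are instead known in advance, we show that matrix factorization is inapproximable.

**Keywords:** Recommender Systems, Seed Set Selection, Matrix Factorization, Approximation Algorithms.

## 1. INTRODUCTION

A collaborative RS cannot recommend a product that nobody has rated. A manufacturer may therefore give samples to a few *seed* users, hoping that their ratings will lead the system to recommend the product to many others. Goyal and Lakshmanan [9] formalized the choice of seeds as RECMAX, and proposed that the host of the RS offer it as a service. Their experiments show large gains: on Movielens, 300 seeds reach 4444 of the 6040 users. Their theory is negative. For both User-based and Item-based filtering, RECMAX is NP-hard to approximate within $n^{1-\delta}$ for any $\delta>0$.

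That work leaves three questions. Can seeds be chosen with any guarantee? Can one method serve many RS algorithms, whose diversity [9] regards as the main obstacle? And what happens under matrix factorization?

In this paper, we answer these questions for a host that must respect its budget *on average*, as a host running many campaigns might. We call this problem AVG-RECMAX. What matters in it is the cost per recommendation. Our algorithm finds one seed set with a low cost per recommendation. The set may be much larger than $k$, and it is launched with the probability that the budget allows. Some such relaxation is needed, since with a hard budget even the rule "recommend once two neighbors have endorsed" encodes Densest $k$-Subgraph.

The difficulty is that a user counts only when her predicted rating crosses a threshold. A greedy algorithm can spend its whole budget moving many users part of the way. Our algorithm lets users *bid* for seeds. If most bidders remain unreached, it drops them and starts afresh with the others. The analysis needs one property of the RS, which concerns a single user at a time.

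Let $\alpha$ be the fraction of users reached by the best campaign, and let $\Lambda=\log_2(4/\alpha)$. Thus $\Lambda$ is a constant for campaigns on the scale seen in [9], and $O(\log n)$ in general. We make the following contributions. Each guarantee loses an additive $k$ when seeds are drawn from the audience.

- We give an $O(\gamma^{-1}\log(2/\epsilon)\,\Lambda)$-approximation, with thresholds lowered by $\epsilon$, for every RS whose predicted ratings are monotone with submodularity ratio $\gamma$. The RS is used as a black box (Theorem 2).
- We obtain a factor $O(\log(2d)\log(2d/\epsilon)\,\Lambda)$ for User-based filtering with $d$ nearest neighbors, again with thresholds lowered by $\epsilon$. We assume positive similarities and seeds who give the top rating (Theorem 3).
- We obtain a factor $O((1+\kappa)\Lambda\log\Lambda)$, with exact thresholds and in any rank, for a new product under probabilistic matrix factorization. Here user vectors are fixed, seeds rate as the model predicts, and $\kappa$ is the signal-to-noise ratio of one rating (Theorem 4).
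- We prove that the first bound is optimal in all three parameters at once, and that the factor $\Lambda$ is necessary in the other two settings, unless P=NP (Theorem 5).
- We show that if the seeds' ratings are known in advance, matrix factorization with fixed user vectors is inapproximable under either kind of budget (Theorem 6). This confirms an expectation of [9].

We review related work in §2 and define the problem in §3. The algorithm is in §4 and the lower bounds are in §5. We conclude in §6.

## 2. RELATED WORK

**Recommender Systems:** The problem, its thresholds and its objective come from [9]. Anava et al. [1] select raters for a new item in a latent factor model, with guarantees on prediction error rather than on the number of recommendations. Poisoning attacks on matrix factorization [12] insert fabricated users. We know of no earlier approximation algorithm for the RECMAX objective in these models.

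**Influence Maximization:** Kempe et al. [11] obtain a submodular objective by drawing thresholds at random. Our thresholds are fixed. The closest model is the cumulative activation of Shan et al. [18], which counts the users for whom a submodular score passes a threshold. They give a bicriteria algorithm for reaching *all* users, and hardness results and heuristics for reaching only some.

**Covering Problems:** Satisfying all of a list of submodular requirements is well studied [20, 3]. Minimizing the cost per satisfied requirement has been studied when each element must be covered a given number of times, at most $r$. Shi et al. [19] obtain $O(r\log^2 n)$ by linear programming. Ran et al. [15] remove the dependence on $r$, with bounds involving $\log n$ times the logarithm of the largest set size. For unit costs, our Theorem 1 gives $O(\log(2r)\log n)$ in this special case. It also applies to much more general requirements, and it replaces $\log n$ by $\Lambda$.

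We borrow several tools. Scaling a marginal gain by the remaining gap, as in Lemma 1, is due to Azar and Gamzu [2]. Dropping unserved bidders is in the spirit of peeling [4] and of cost sharing [14]. The submodularity ratio and the argument of Lemma 2 are due to Das and Kempe [5]. Our main reduction starts from the two-prover game used by Feige [7]. It uses geometric scales as in Demaine et al. [6], and the observation, familiar from Håstad [10], that long lists of labels spread out under projection.

## 3. BACKGROUND AND PROBLEM STUDIED

Let $V$ be the audience, with $n=|V|$, and let $C$ be the set of candidates for seeding. The two sets may overlap, and in [9] they coincide. For $S\subseteq C$, let $\hat R(v,S)$ be the rating of the new product predicted for $v$ after the users in $S$ have rated it. The product is recommended to $v$ if this exceeds her threshold $\theta_v$. The *hit score* and its relaxation are

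$$f(S)=|\{v\in V\setminus S:\hat R(v,S)>\theta_v\}|,\qquad f_\epsilon(S)=|\{v\in V\setminus S:\hat R(v,S)>\theta_v-\epsilon\}|.$$

RECMAX maximizes $f(S)$ subject to $|S|=k$. A *campaign of budget $k$* is a random seed set $S$ with $\mathbb E|S|\le k$.

PROBLEM 1 (AVG-RECMAX). Given an RS, the thresholds and a budget $k\ge1$, find a campaign of budget $k$ that maximizes $\mathbb E f(S)$.

We write OPT for the optimum, which is at least that of RECMAX. We assume $\mathrm{OPT}\ge1$, and set $\alpha=\mathrm{OPT}/n$ and $\Lambda=\log_2(4/\alpha)$. We study three kinds of RS. Thresholds, similarities and user vectors are part of the input. In the first two kinds, ratings lie in $[0,1]$ and thresholds in $[0,1)$.

**Diminishing returns.** A nondecreasing function $g:2^C\to[0,\infty)$ has *(submodularity) ratio* $\gamma\in(0,1]$ if, for all $S$ and $T$,

$$\sum_{u\in T\setminus S}\big(g(S+u)-g(S)\big)\ \ge\ \gamma\,\big(g(S\cup T)-g(S)\big).\tag{1}$$

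Monotone submodular functions have ratio 1. An RS has ratio $\gamma$ if every $\hat R(v,\cdot)$ does and can be evaluated in polynomial time. Its hit score may still be far from submodular. Examples with ratio 1 are sums of nonnegative similarities and, when seeds give the top rating, the expected rating of the first rater met by a random walk (compare [8]). Convex combinations preserve (1), so weighted hybrids are included.

**User-based filtering.** User $v$ ranks the other users $u$ with similarity $w(u,v)>0$ in decreasing order, with ties broken in a fixed way. Her *neighborhood* consists of the first $d$ of them who have rated the product, or all such raters if there are fewer. If it has at least $m$ members, where $1\le m\le d$, then $\hat R(v,S)$ is the similarity-weighted average of their ratings. Otherwise $\hat R(v,S)=0$. Seeds give the rating 1. The product may also have arbitrary earlier ratings from users outside $C$.

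**Probabilistic matrix factorization (PMF).** Each user has a fixed vector $p_u$, and the product has an unknown vector $q\sim N(\mu,\Sigma)$ [17]. The prior may reflect content features and earlier ratings. A seed $u$ rates $r_u=p_u\cdot q+e_u$, with independent noise $e_u\sim N(0,\sigma^2)$. The RS predicts $\hat R(v,S)=\mathbb E[p_v\cdot q\mid (r_u)_{u\in S}]$. For $\mu=0$ and $\Sigma=I$, this is the usual ridge update:

$$\hat R(v,S)=p_v\cdot\hat q,\qquad \hat q=\Big(\sigma^2I+\sum_{u\in S}p_up_u^\top\Big)^{-1}\sum_{u\in S}r_up_u.\tag{2}$$

Seeds are chosen before their ratings are seen, and $f(S)$ denotes the expected hit score. We assume $\theta_v>p_v\cdot\mu$ for all $v$, so that the product is not recommended without seeding. The *signal-to-noise ratio* is $\kappa=\max_{u\in C}p_u^\top\Sigma p_u/\sigma^2$.

## 4. CAN GOOD SEEDS BE FOUND?

We first solve a helper problem that makes no mention of ratings. A *goal* specifies which seed sets *meet* it and which *nearly meet* it. A *bidding rule with purse $K$* for the goal gives numbers $\mathrm{bid}(u\mid S)\ge0$, for $u\in C\setminus S$, with two properties.

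**(B1)** If $T$ meets the goal and $S$ does not nearly meet it, then $\sum_{u\in T\setminus S}\mathrm{bid}(u\mid S)\ge1$.

**(B2)** For every sequence $u_1,u_2,\dots$ of distinct candidates, $\sum_s\mathrm{bid}(u_s\mid\{u_1,\dots,u_{s-1}\})\le K$.

Suppose we have goals $i$ with weights $\omega_i>0$ of total at most $W$. Each has a polynomial-time bidding rule with purse $K\ge1$. Let $F(S)$ be the weight of the goals that $S$ nearly meets. Our algorithm takes a price $\lambda>0$.

> BID-AND-PRUNE
> 1. Let $U$ be the set of all goals.
> 2. Set $S=\emptyset$. While some $u\notin S$ has $\sum_{i\in U}\omega_i\,\mathrm{bid}_i(u\mid S)\ge\lambda$, add $u$ to $S$.
> 3. Let $U'$ be the goals in $U$ that $S$ nearly meets. If $\omega(U')\ge\omega(U)/2$, return $S$. Otherwise replace $U$ by $U'$ and go to Step 2.

THEOREM 1. *Suppose some campaign of budget $k$ meets goals of expected weight at least $h>0$. Let $0<\delta\le1/2$, $L=\lceil\log_2(2W/h)\rceil$ and $\lambda=\delta h/(kL)$. Within $L$ rounds,* BID-AND-PRUNE *returns a set $S$ with*

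$$F(S)\ge(1-\delta)h\qquad\text{and}\qquad\frac{|S|}{F(S)}\le\frac{2KL}{\delta}\cdot\frac kh.$$

PROOF. Say that round $t$ starts with the goals $U_{t-1}$, builds $S_t$, and nearly meets the goals $U_t\subseteq U_{t-1}$. Each seed in $S_t$ attracted weighted bids of at least $\lambda$. By (B2),

$$\lambda|S_t|\le K\,\omega(U_{t-1}).\tag{3}$$

Fix any seed set $T$. By (B1), the goals in $U_{t-1}\setminus U_t$ that $T$ meets have weight at most

$$\sum_{u\in T\setminus S_t}\ \sum_{i\in U_{t-1}}\omega_i\,\mathrm{bid}_i(u\mid S_t)\le\lambda|T|,$$

because Step 2 has stopped. Sum this over the rounds and average over the given campaign. For $t\le L$ we get

$$\omega(U_t)\ge h-t\lambda k\ge(1-\delta)h.$$

If none of the first $L$ rounds returned, we would have $\omega(U_L)<2^{-L}W\le h/2$, a contradiction. So some round $t\le L$ returns, and $F(S_t)\ge\omega(U_t)\ge(1-\delta)h$. By (3), also $F(S_t)\ge\omega(U_{t-1})/2\ge\lambda|S_t|/(2K)$. □

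Thus a single seed set reaches almost as much as the given campaign, at a comparable cost per goal. It satisfies $|S|\le KLkW/(\delta h)$ by (3). When $h/W$ and $\delta$ are constants, it therefore exceeds even a hard budget by only a factor $O(K)$.

COROLLARY 1. *Let $M\ge1/8$ be the largest expected weight met by a campaign of budget $k$. In polynomial time, we can find a campaign of budget $k$ with*

$$\mathbb EF(S)\ge\frac{M}{8K\lceil\log_2(4W/M)\rceil}.$$

PROOF. Run the algorithm with $\delta=1/2$ for each $h=W,W/2,W/4,\dots$ above $1/16$, abandoning a run after $L$ rounds. Among the returned sets, choose one that maximizes $\min(1,k/|S|)F(S)$. Launch it with probability $\min(1,k/|S|)$, and otherwise seed nobody. One of the values tried lies in $(M/2,M]$. For it, Theorem 1 gives $\min(1,k/|S|)F(S)\ge h/(4KL)$. □

It remains to find bidding rules.

LEMMA 1. *Let $g$ have ratio $\gamma$, let $t\ge0$, and let $0<\epsilon<1$. Consider the goal that is met when $g\ge t$ and nearly met when $g\ge(1-\epsilon)t$. It has a bidding rule with purse $(1+\ln(1/\epsilon))/\gamma$.*

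PROOF. Let $\Delta(S)=\max(0,t-g(S))$. Bid zero if $\Delta(S)\le\epsilon t$. Otherwise let

$$\mathrm{bid}(u\mid S)=\frac{\Delta(S)-\Delta(S+u)}{\gamma\,\Delta(S)}.$$

For (B1), if some $u\in T\setminus S$ has $\Delta(S+u)=0$, its bid alone is at least 1. If not, the numerators are the marginal gains of $g$. By (1) and $g(S\cup T)\ge t$, they add up to at least $\gamma\Delta(S)$.

For (B2), let $t\ge\Delta_0\ge\Delta_1\ge\cdots$ be the successive gaps. Only steps with $\Delta_{s-1}>\epsilon t$ contribute. The last such step contributes at most $1/\gamma$. Each earlier one contributes at most $\ln(\Delta_{s-1}/\Delta_s)/\gamma$, and these terms add up to at most $\ln(1/\epsilon)/\gamma$. □

A *counting goal* asks for at least $t\ge1$ seeds from a given set, where $t$ is an integer. Taking $\epsilon=1/(2t)$ gives it a purse of $1+\ln(2t)$, and nearly meeting it is then the same as meeting it.

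In Theorems 2–4, the term $-k$ can be dropped if $C$ and $V$ are disjoint.

THEOREM 2. *For an RS with ratio $\gamma$ and any $0<\epsilon<1$, we can find in polynomial time a campaign of budget $k$ with*

$$\mathbb Ef_\epsilon(S)\ge\frac{\gamma\cdot\mathrm{OPT}}{8(1+\ln(1/\epsilon))\lceil\Lambda\rceil}-k.$$

PROOF. Give each user the goal of Lemma 1, with $g=\hat R(v,\cdot)$, $t=\theta_v$ and weight 1. Then $W=n$ and $M\ge\mathrm{OPT}$. Since $(1-\epsilon)\theta_v>\theta_v-\epsilon$, we have $f_\epsilon(S)\ge F(S)-|S\cap V|$. Apply Corollary 1. □

User-based filtering need not satisfy (1) for any $\gamma$. It can take several seeds, each of no use alone, to push a critical rater out of a neighborhood. It has a small purse nevertheless.

THEOREM 3. *For User-based filtering as defined in §3 and any $0<\epsilon<1$, we can find in polynomial time a campaign of budget $k$ with*

$$\mathbb Ef_\epsilon(S)\ge\frac{\mathrm{OPT}}{O(K\Lambda)}-k,\qquad K=\log(2d)\log(2d/\epsilon).$$

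*If neighborhoods are not truncated, one may take $K=\log(2m/\epsilon)$.*

PROOF. Give $v$ the goal that is met when $\hat R(v,S)>\theta_v$ and nearly met when $\hat R(v,S)>\theta_v-\epsilon$. As in Theorem 2, it suffices to find a bidding rule with purse $O(K)$.

Let $x_1,x_2,\dots$ be the earlier raters, in the order in which $v$ ranks them, and let $r_{x_i}$ be their ratings. Let $\nu(S)$ be the number of them in her neighborhood, and let $Q(S)$ be the total similarity of the neighborhood. The function $\nu$ is nonincreasing. The function $Q$, a sum of the $d$ largest weights, is monotone and submodular. Summing over the earlier raters that exist, put

$$P_j=\sum_{i\le j}w(x_i,v)(1-r_{x_i}),\qquad t_j=\frac{P_j}{1-\theta_v}.$$

The $t_j$ are nondecreasing. When the neighborhood has at least $m$ members, $\hat R(v,S)=1-P_{\nu(S)}/Q(S)$.

Let $G$ be the goal that is met when $Q(S)\ge t_{\nu(S)}$ and nearly met when $Q(S)\ge(1-\epsilon/3)t_{\nu(S)}$. A set with $\hat R(v,S)>\theta_v$ meets $G$ and gives $v$ at least $m$ neighbors. Conversely, a set that nearly meets $G$ and gives $v$ at least $m$ neighbors has

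$$1-\hat R(v,S)\le\frac{1-\theta_v}{1-\epsilon/3}<1-\theta_v+\epsilon.$$

Having $m$ neighbors is either automatic or a counting goal. We may therefore add its bids to those for $G$, and it remains to bid for $G$. Without truncation, $\nu$ is constant and Lemma 1 applies directly.

With truncation, define two auxiliary goals for each $c\in\{0,\dots,d\}$.

- $D_c$ asks that $\nu(S)<c$. It is impossible for $c=0$, and automatic if there are fewer than $c$ earlier raters. In these cases it bids zero. Otherwise it is the counting goal of ranking $d-c+1$ seeds above $x_c$.
- $E_c$ is met when $Q(S)\ge t_c$ and nearly met when $Q(S)\ge(1-\epsilon/3)t_c$. It bids by Lemma 1.

Since the $t_j$ are nondecreasing, we have two facts.

(i) A set that meets $G$ meets $D_c$ or $E_c$, for every $c$.

(ii) If $S$ nearly meets $E_c$ but does not nearly meet $G$, then $\nu(S)>c$.

Bid zero if $S$ nearly meets $G$. Otherwise descend a fixed balanced search tree on $\{0,\dots,d\}$. At node $c$, go left if $S$ meets $D_c$, go right if $S$ nearly meets $E_c$, and stop if neither holds. By (ii), the two moves exclude each other and each leads toward $\nu(S)$. So the descent stops, at the latest at $c=\nu(S)$. Bid the sum of the bids of $D_c$ and $E_c$ at the stopping node. Fact (i) gives (B1).

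As $S$ grows, the condition behind each move remains true. Hence the stopping nodes along any sequence lie on a single path from the root, which has at most $\lceil\log_2(d+2)\rceil$ nodes. Each node accounts for total bids of at most $2+\ln(2d)+\ln(3/\epsilon)$. This gives (B2). □

We turn to matrix factorization. Here a new rating can move a prediction either way. What grows with the seed set is the *variance* of the prediction, $g_v(S)=\mathrm{Var}\,\hat R(v,S)$.

LEMMA 2. *Under PMF, each $g_v$ is nondecreasing and has ratio $1/(1+\kappa)$.*

PROOF. Condition on the ratings of $S$. Let $H$ be the conditional covariance matrix of $(r_u)_{u\in T\setminus S}$, and let $y_u$ be the conditional covariance of $r_u$ with $p_v\cdot q$. Independence of the noise gives $H\succeq\sigma^2I$. Conditioning does not increase Gaussian variances, so $H_{uu}\le(1+\kappa)\sigma^2$. Therefore

$$0\le g_v(S\cup T)-g_v(S)=y^\top H^{-1}y\le\frac{\|y\|^2}{\sigma^2}\le(1+\kappa)\sum_u\frac{y_u^2}{H_{uu}}.$$

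Finally, $y_u^2/H_{uu}=g_v(S+u)-g_v(S)$. □

THEOREM 4. *Under PMF as defined in §3, in any rank, we can find in polynomial time a campaign of budget $k$ with*

$$\mathbb Ef(S)\ge\frac{\mathrm{OPT}}{O((1+\kappa)\Lambda\log\Lambda)}-k.$$

PROOF. Let $t_v=\theta_v-p_v\cdot\mu>0$, and let $\bar\Phi$ be the standard normal tail. The prediction for $v$ exceeds $\theta_v$ with probability $\pi_v(S)=\bar\Phi(t_v/\sqrt{g_v(S)})$, read as 0 when $g_v(S)=0$. For $j\ge0$, put

$$\omega_j=\bar\Phi(\sqrt j)=\frac1{2\sqrt{2\pi}}\int_j^\infty s^{-1/2}e^{-s/2}\,ds.$$

Replacing $s$ by $s+1$ multiplies the integrand by $e^{-1/2}\sqrt{s/(s+1)}$, which exceeds $1/4$ for $s\ge1$. Also $\omega_0=1/2$ and $\omega_1>0.15$. Hence

$$\omega_j/4\le\omega_{j+1}\le e^{-1/2}\omega_j,\qquad\sum_{i\ge j}\omega_i\le3\omega_j.\tag{4}$$

Fix an integer $J\ge1$. For each user $v$ and each $1\le j\le J$, create a goal $(v,j)$ of weight $\omega_j$. It is the goal of Lemma 1 with $g=g_v$, $t=t_v^2/j$ and $\epsilon=1/(J+1)$. The total weight is at most $W=n$. By Lemma 2, the purse is $K=(1+\kappa)(1+\ln(J+1))$.

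Suppose $S$ nearly meets some goal of $v$, and let $j$ be the least index of one. Then $g_v(S)\ge t_v^2/(j+1)$. By (4), $\pi_v(S)\ge\omega_{j+1}\ge\frac1{12}\sum_{i\ge j}\omega_i$. Thus, for every $J$,

$$f(S)\ge F(S)/12-|S\cap V|.\tag{5}$$

Next, suppose $T$ meets some goal of $v$, and let $j$ be the least index of one. Then $\pi_v(T)\le\omega_{j-1}\le4\omega_j$. If $T$ meets none, then $\pi_v(T)\le\omega_J\le e^{-J/2}/2$. So $T$ meets goals of weight at least $(f(T)-ne^{-J/2}/2)/4$. For $J=\lceil2\ln(2/\alpha)\rceil$, this gives $M\ge\mathrm{OPT}/8$, while $K=O((1+\kappa)\log\Lambda)$.

Apply Corollary 1 for every $J\le\lceil2\ln(2n)\rceil$, and keep the campaign with the largest $\mathbb EF(S)$. The theorem follows from (5). Replacing the weights by rationals within a factor of 2 changes only the constants. □

## 5. COMPLEXITY OF AVG-RECMAX

The factors $\gamma^{-1}$ and $\log(1/\epsilon)$ in Theorem 2 come from bidding, and $\Lambda$ comes from pruning. We now show that every efficient algorithm must lose their product, unless P=NP.

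We use the following game [7]. Take a 3CNF formula in which each clause has three distinct variables and each variable occurs in five clauses. Let $A$ be the set of $r$-tuples of clauses, and $B$ the set of $r$-tuples of variables. Write $a\sim b$ if each variable of $b$ occurs in the corresponding clause of $a$. The degrees are $3^r$ on $A$ and $5^r$ on $B$.

A label $\xi$ of $a$ picks one of the seven satisfying assignments of each of its clauses. It induces a label $\pi_{ab}(\xi)\in\{0,1\}^r$ on each neighbor $b$. A labeling of both sides satisfies the edge $ab$ if the label of $a$ induces that of $b$. By the PCP theorem and parallel repetition [7, 16], there is a constant $c_1>0$ for which it is NP-hard to distinguish:

- YES formulas, where for every $r$ some labeling satisfies all edges;
- NO formulas, where for every $r$ no labeling satisfies more than a fraction $2^{-c_1r}$ of the edges.

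Our candidates are the pairs $(a,\xi)$, and the budget is $k=|A|$. For a seed set $S$, define

$$z_b(\beta)=5^{-r}\,|\{(a,\xi)\in S:a\sim b,\ \pi_{ab}(\xi)=\beta\}|,\qquad y_b=\sum_\beta z_b(\beta).$$

By regularity, $\mathbb E_b\,y_b=|S|/k$. In the YES case, a satisfying labeling gives $k$ seeds for which every $b$ has a label $\beta$ with $z_b(\beta)=1$. In the NO case, seeds cannot concentrate in this way.

LEMMA 3. *Let $0<\eta<1$. Choose an integer $s$ with $2(2/3)^s\le\eta^2$, and then $r$ with $(11r)^s2^{-c_1r}\le\eta$. For a NO formula, every seed set $S$ satisfies*

$$\mathbb E_b\max_\beta z_b(\beta)\le\eta\,(1+|S|/k).$$

PROOF. Let $\beta_b$ attain the maximum at $b$. Let $S_a=\{\xi:(a,\xi)\in S\}$, and let $N_{ab}$ count the labels in $S_a$ that induce $\beta_b$. The left side is the mean of $N_{ab}$ over a uniformly random edge.

Call $S_a$ *short* if $|S_a|\le(11r)^s$. Label each $b$ by $\beta_b$, and label each $a$ with $S_a\neq\emptyset$ by a random member of $S_a$. The edge $ab$ is then satisfied with probability $N_{ab}/|S_a|$. Hence short lists contribute at most $(11r)^s2^{-c_1r}\le\eta$ to the mean.

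Now suppose $S_a$ is not short. At most $(7r)^s$ labels differ from a given one in at most $s$ coordinates. Two labels that differ in more coordinates induce the same label on a random neighbor with probability at most $(2/3)^s$. So two independent random members of $S_a$ do so with probability at most $(7/11)^s+(2/3)^s\le\eta^2$. It follows that $\mathbb E_{b\sim a}N_{ab}^2\le\eta^2|S_a|^2$, and thus $\mathbb E_{b\sim a}N_{ab}\le\eta|S_a|$. Averaging over $a$, these lists contribute at most $\eta|S|/k$. □

We next build an audience with $J\le r$ levels. Identify $\{0,1\}^r$ with the field of $2^r$ elements. For each $b\in B$, each level $1\le j\le J$, and each of the $4^r$ affine maps $\varphi$ of the field, create $2^j$ identical users. Such a user $v$ has the *taste set*

$$Y_v=\{\beta:\text{the first $j$ bits of }\varphi(\beta)\text{ are zero}\}.$$

For a random $\varphi$, the events $\beta\in Y_v$ are pairwise independent and have probability $2^{-j}$. With $n_0=4^r|B|$, level $j$ has $2^jn_0$ users, so $n<2^{J+1}n_0$. Let $C_v$ be the set of candidates $(a,\xi)$ with $a\sim b$ and $\pi_{ab}(\xi)\in Y_v$. The *evidence* for $v$ is

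$$X_v=5^{-r}|S\cap C_v|=\sum_{\beta\in Y_v}z_b(\beta).$$

Concentrated seeds will earn hits on all $J$ levels. Scattered seeds will earn only as much as a constant number of levels provide.

LEMMA 4. *Let $c_0,x_0>0$ and $\epsilon\ge0$. Suppose the RS has the following properties for every user $v$, with her vertex $b$, and every $S$.*

*(P1) If $z_b(\beta)\ge1$ for some $\beta\in Y_v$, then $\Pr[\hat R(v,S)>\theta_v]\ge c_0$.*

*(P2) If $\max_\beta z_b(\beta)\le1/4$, then $\Pr[\hat R(v,S)>\theta_v-\epsilon]\le(X_v/x_0)^2$.*

*Let $\tau=\min(1/4,x_0/J)$ and $\eta=2^{-J-2}\tau/x_0$, and choose $r\ge J$ as in Lemma 3. For a YES formula, $\mathrm{OPT}\ge c_0Jn_0$. For a NO formula, every campaign of budget $k$ has $\mathbb Ef_\epsilon(S)\le6n_0/x_0$.*

PROOF. In the YES case, seed a satisfying labeling. On level $j$, a fraction $2^{-j}$ of the users have the label of their vertex in their taste set. By (P1), each level yields at least $c_0n_0$ hits.

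In the NO case, fix $S$, and call $b$ *flat* if $\max_\beta z_b(\beta)\le\tau$. For a flat $b$ and a level $j$, pairwise independence gives

$$\mathbb E_\varphi X_v^2\le(2^{-j}y_b)^2+2^{-j}\tau y_b.$$

Put $Z=y_b/x_0$. By (P2), and since probabilities are at most 1, the users of a flat $b$ contribute at most

$$4^r\sum_{j=1}^J\Big(\min(2^j,\,2^{-j}Z^2)+\frac{\tau Z}{x_0}\Big)\le4^r\cdot5Z.$$

Here we split the sum of the minima at $2^j=Z$ into two geometric series, each at most $2Z$.

Any other $b$ has fewer than $4^r2^{J+1}$ users. By Lemma 3 and Markov's inequality, such vertices form a fraction at most $\eta(1+|S|/k)/\tau$ of $B$. Altogether,

$$f_\epsilon(S)\le n_0\left(\frac{5|S|}{kx_0}+\frac{2^{J+1}\eta}{\tau}\Big(1+\frac{|S|}{k}\Big)\right).$$

Take expectations and use $\mathbb E|S|\le k$. □

THEOREM 5. *There is an absolute constant $c>0$ such that the following holds for every fixed $0<\alpha_0\le c$. Given an instance with $C\cap V=\emptyset$ and a number $h\ge\alpha_0n$, it is NP-hard to distinguish $\mathrm{OPT}\ge h$ from the case that every campaign of budget $k$ has $\mathbb Ef_\epsilon(S)\le h/\Gamma$, where:*

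*(a) $\Gamma=c\,\gamma^{-1}\log(1/\epsilon)\log(1/\alpha_0)$ for RS with ratio $\gamma$, for any fixed rationals $0<\gamma\le1$ and $0<\epsilon\le1/4$;*

*(b) $\Gamma=c\log(1/\alpha_0)$ for User-based filtering without truncation, with $m=1$ and any $0\le\epsilon\le1/5$;*

*(c) $\Gamma=c\log(1/\alpha_0)$ for PMF with $\kappa=1$ and $\epsilon=0$.*

PROOF. In each case we verify (P1) and (P2) with $c_0=1/50$. We then take $J=\lfloor\log_2(c_0/\alpha_0)\rfloor-1$ and $h=c_0Jn_0\ge\alpha_0n$. Lemma 4 gives the gap $c_0Jx_0/6=\Omega(x_0\log(1/\alpha_0))$. Since $J$ and $r$ are constants, the reduction takes polynomial time.

(a) Let $\psi(z)=\max(0,\min(1-2\gamma z,\,2-2z))$, and set

$$\hat R(v,S)=1-\prod_{\beta\in Y_v}\psi(z_b(\beta)),\qquad\theta_v=1-\epsilon.$$

We first check that this RS has ratio $\gamma$. Write the factors as $\psi_1(S),\psi_2(S),\dots$. Wherever $\psi$ is positive, its slope lies between $-2$ and $-2\gamma$. Since $z_b(\beta)$ is additive in $S$, each $1-\psi_i$ satisfies (1). Indeed, either one seed of $T$ already brings $\psi_i$ to zero, or the bounds on the slope apply to every term. For $S'\supseteq S$, telescoping gives

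$$\hat R(v,S')-\hat R(v,S)=\sum_i\big(\psi_i(S)-\psi_i(S')\big)\prod_{l<i}\psi_l(S')\prod_{l>i}\psi_l(S).$$

For $u\in T$, the products with $S'=S+u$ are at least those with $S'=S\cup T$. So (1) passes from the factors to $\hat R(v,\cdot)$.

Property (P1) holds because $\psi(z)=0$ for $z\ge1$. For $z\le1/4$ we have $\psi(z)=1-2\gamma z\ge e^{-4\gamma z}$. Under the hypothesis of (P2), $\hat R(v,S)>1-2\epsilon$ therefore implies

$$X_v>\frac{\ln(1/(2\epsilon))}{4\gamma}\ge\frac{\ln(1/\epsilon)}{8\gamma}.$$

This proves (P2) with $x_0=\ln(1/\epsilon)/(8\gamma)$.

(b) Let $w(u,v)=5^{-r}$ for $u\in C_v$, and 0 for the other candidates. Add one earlier rater with similarity 1 and rating 0. Then $\hat R(v,S)=X_v/(X_v+1)$. Set $\theta_v=2/5$. If $X_v\ge1$, the prediction is at least $1/2$, which gives (P1). A prediction above $1/5$ requires $X_v>1/4$, which gives (P2) with $x_0=1/4$.

(c) Let $q\sim N(0,I)$ in $\mathbb R^C$ and $\sigma=1$. Give each candidate its own unit coordinate vector, so that $\kappa=1$. Let $p_v$ be the indicator vector of $C_v$, and let $\theta_v=\lceil5^{r/2}\rceil$, so that $5^r\le\theta_v^2\le2\cdot5^r$. The prediction is a centered Gaussian with variance $g=|S\cap C_v|/2=5^rX_v/2$. If $X_v\ge1$, it exceeds $\theta_v$ with probability at least $\bar\Phi(2)>1/50$. By the fourth moment, this probability is always at most $3g^2/\theta_v^4\le X_v^2$. So (P1) and (P2) hold with $x_0=1$. □

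Theorem 4 assumes that seeds are chosen before their ratings are known. In [9], the seeds are known to endorse the product. Under matrix factorization, this makes the problem far harder.

THEOREM 6. *Suppose predictions are given by (2) with $\sigma=1$, every user is a candidate, and every seed gives the rating 1. For every $\delta>0$, both* RECMAX *and* AVG-RECMAX *are NP-hard to approximate within $n^{1-\delta}$.*

PROOF. Let $\iota$ be the independence number of a graph on $N$ vertices. For every small $\zeta>0$, it is NP-hard to distinguish $\iota\ge N^{1-\zeta}$ from $\iota\le N^\zeta$ [21]. Let $\mathbf e_1,\dots,\mathbf e_N$ be the unit coordinate vectors. Set $k=N$, $t=\lceil N^{2\zeta}\rceil$, $n=(t+2)N$ and $\eta=n^{-5}$. For each vertex $i$, create:

- one user with vector $\mathbf e_i$ and one with vector 0, both with threshold 1;
- $t$ users with vector $\eta(\mathbf e_i-\sum_{j\sim i}\mathbf e_j)$ and threshold $\eta/4$.

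Given any seed set, let $I$ be the set of vertices whose user $\mathbf e_i$ is seeded. These seeds alone give $\hat q=\mathbf 1_I/2$. The other seeds change the vector sum in (2) by at most $n\eta\sqrt N$ in norm, and the matrix by at most $n\eta^2N$. The inverse has norm at most 1, so $\|\hat q-\mathbf 1_I/2\|\le2n^{-7/2}$.

For large $N$, it follows that no user with threshold 1 is hit. An unseeded user of the last kind is hit exactly when her vertex is in $I$ and has no neighbor in $I$. Such vertices form an independent set, so no seed set has more than $t\iota$ hits. A maximum independent set, padded to size $k$ with zero vectors, attains this value. Both optima therefore equal $t\iota$. The gap $N^{1-2\zeta}$ exceeds $n^{1-5\zeta}$ for large $N$. □

In the YES case of this reduction, $\mathrm{OPT}\ge kN^\zeta$. The contrast with Theorem 4 is thus not explained by the term $-k$.

**Discussion.** Our guarantees differ from an ordinary approximation of RECMAX in two further ways, and both are needed.

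First, the budget holds only on average. Take the vertices of a graph as candidates and its edges as users. Let each edge have its two endpoints as neighbors, with $m=d=2$. With a hard budget, this is Densest $k$-Subgraph, a connection also used in [18]. Under the Exponential Time Hypothesis, that problem has no polynomial-time approximation within any polylogarithmic factor [13].

Second, we lose the additive term $k$. Let $C=V$ be the vertices of a graph without isolated vertices, and let $\hat R(v,S)$ be the fraction of the neighbors of $v$ that lie in $S$. Set $\epsilon=1/(3n)$ and $\theta_v=1-\epsilon$. Then $f_\epsilon=f$, and we have the Maximum Encirclement Problem of [9]. For $k=n$, its optimum is the independence number. Without the term $-k$, Theorem 2 would approximate that number within $O(\log^2n)$. The term is harmless once the best campaign earns a sufficiently large polylogarithmic number of hits per seed. On an average budget, the hardness of encirclement is therefore confined to campaigns with a low return.

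## 6. CONCLUSIONS AND FUTURE WORK

We have shown that seeds can be chosen with provable guarantees when the budget holds on average. One algorithm serves every RS with diminishing returns, User-based filtering with positive similarities and top-rating seeds, and PMF with ratings drawn from the model. For RS with diminishing returns, we have determined the best polynomial-time factor up to a constant, assuming P≠NP.

Several questions remain. For PMF, we do not know whether the factor $\log\Lambda$ or the linear dependence on $\kappa$ is necessary. Our benchmark chooses all seeds before seeing any rating, and it would be valuable to compete with campaigns that adapt as ratings arrive. Our guarantees do not cover negative similarities, Item-based filtering with adjusted cosine, or the retraining of user vectors. Finally, this study is theoretical, and BID-AND-PRUNE has yet to be compared with the heuristics of [9] on real data.
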